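\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Short Proofs for the Minimax Priorities of an Inconsistent PCM using One-Sided Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Priorities can be derived from an inconsistent Pairwise Comparison Matrix (PCM) by minimizing the largest absolute difference between its entries and the ratios of the weights. Anholcer and F\"ul\"op showed that this problem has exactly one solution if and only if the digraph of binding constraints at an optimum is strongly connected. We write the objective as a maximum of one-sided errors, each monotone in a single ratio, and prove each direction of their theorem in a few lines. The same device gives the dimension of the optimal set. It also gives one inequality which shows that the output of their contraction algorithm is Pareto-optimal and independent of all choices. The proofs are self-contained.
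\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process of Saaty \cite{Saa}, a Decision Maker judges $n\ge2$ variants two at a time. The judgments are collected in a pairwise comparison matrix $A=[a_{ij}]$, whose entry $a_{ij}>0$ estimates the ratio of the priority of the variant $i$ to that of the variant $j$. We assume throughout that
\begin{equation}\label{recip}
a_{ij}a_{ji}=1,\qquad i,j=1,\dots,n.
\end{equation}
The matrix is \emph{consistent} if $a_{ij}=v_i/v_j$ for some positive vector $v$ and all $i,j$. The priorities are then the entries of $v$, up to a common factor. Actual judgments seldom have this form, so one looks for a vector whose ratios are close to them.

\section{Problem formulation}

For a positive vector $v$, consider the deviations
\[
\delta_{ij}(v)=\left|a_{ij}-\frac{v_i}{v_j}\right|.
\]
The vector $v$ is \emph{Pareto-optimal} if no positive vector lowers one deviation without raising another. The \emph{least worst absolute error} (LWAE) problem, in the terminology of \cite{CW}, is
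\begin{equation}\label{problem}
\min\ G(v)=\max_{i,j}\delta_{ij}(v)\qquad\text{subject to}\quad v_1=1,\quad v_2,\dots,v_n>0.
\end{equation}
The deviations depend only on ratios, so we may work with arbitrary positive vectors and normalize them afterwards.

Anholcer and F\"ul\"op \cite{AF} studied (\ref{problem}) by fixing a level $z\ge0$ and expressing the condition $G(v)\le z$ as
\begin{equation}\label{system}
v_i\ge L_{ij}(z)v_j\quad(i\ne j),\qquad\text{where}\quad
L_{ij}(z)=\max\left\{a_{ij}-z,\frac1{a_{ji}+z}\right\}.
\end{equation}
Their digraph $D(v,z)$ has the vertices $1,\dots,n$ and an arc $(i,j)$, $i\ne j$, whenever $v_i=L_{ij}(z)v_j$. Their main theorem \cite[Theorem 4.9]{AF} characterizes the uniqueness of the optimum by the connectivity of the cycles of this digraph. The proof in \cite{AF} removes binding constraints one vertex at a time, lowers the level, multiplies constraints around cycles and counts the dimension of the optimal set. The level $z=0$ is a separate case. The authors also give an algorithm that selects a Pareto-optimal solution \cite[Theorem 5.1]{AF}.

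For the relative error, a similar uniqueness criterion was obtained by Elsner and van den Driessche \cite{ED}. It was extended to nonnegative matrices in \cite[Proposition 2.2]{BMS}, and applying that extension to $[L_{ij}(z)]$ at the optimal level offers a second route to the theorem. This route rests on the max-algebraic description of subeigenvectors by Kleene stars, for which see \cite{SSB}. Strong connectivity also occurs in the criterion of Blanquero, Carrizosa and Conde \cite[Corollary 10]{BCC}: $v$ is Pareto-optimal exactly when the pairs with $v_i/v_j\ge a_{ij}$ form a strongly connected digraph (see also \cite{BF,FJ}). It is remarked in \cite{AF} that the sufficiency of their condition can be deduced from \cite{BCC}.

We use none of these results, but several of our ideas have precedents. Writing the objective as a maximum of monotone terms imitates the treatment of the relative error in \cite{ED}. Rescaling the weights on one side of a cut is familiar from the work on the criterion of \cite{BCC} and from the max-balancing of Schneider and Schneider \cite{SS}, who also contract critical cycles. The perturbation in Proposition \ref{structure} is a form of strict visualization \cite{SSB}; compare also \cite[Lemma 3.1]{BF}. Comparing two solutions only where they differ follows the idea of the tight functions of Sheffield and Smart \cite{ShS} and of the strict approximations of Rice \cite{Ric}.

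The simplification comes from solving the constraints (\ref{system}) for $z$, which is done in Section \ref{sec_errors}. After that, two weight vectors can be compared directly, and the level never has to be varied. In Section \ref{sec_unique} we prove the uniqueness theorem and then describe the optimal set. Section \ref{sec_method} deals with the algorithm.

\section{New form of the LWAE problem}\label{sec_errors}

For $i\ne j$ define the \emph{one-sided error}
\[
e_{ij}(v)=\max\left\{a_{ij}-\frac{v_i}{v_j},\ \frac{v_j}{v_i}-a_{ji}\right\}.
\]
Both terms are continuous and strictly decreasing in the ratio $v_i/v_j$, hence so is $e_{ij}$. Write $xv=(x_1v_1,\dots,x_nv_n)$ for the rescaling of $v$ by a positive vector $x$. The monotonicity then says that
\begin{equation}\label{sign}
e_{ij}(xv)-e_{ij}(v)\quad\text{has the same sign as}\quad x_j-x_i.
\end{equation}
Every positive vector is a rescaling $xv$, and it is proportional to $v$ exactly when $x$ is constant. We abbreviate $D(v,G(v))$ to $D(v)$.

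\begin{observation}\label{obs}
We have $G(v)=\max_{i\ne j}e_{ij}(v)$, and the arcs of $D(v)$ are the pairs at which this maximum is attained.
\end{observation}

\begin{proof}
The four terms that occur in $e_{ij}$ and $e_{ji}$ are $\pm\delta_{ij}$ and $\pm\delta_{ji}$, so
\begin{equation}\label{pair}
\max\{e_{ij},e_{ji}\}=\max\{\delta_{ij},\delta_{ji}\}.
\end{equation}
As $\delta_{ii}=0$, this gives the first claim. For $z\ge0$, the inequality $e_{ij}(v)\le z$ is a rearrangement of $v_i/v_j\ge L_{ij}(z)$, and the same holds with both inequalities strict. Thus $e_{ij}(v)=z$ if and only if $v_i=L_{ij}(z)v_j$.
\end{proof}

\section{Uniqueness of the solution}\label{sec_unique}

The following two lemmas are the two directions of the theorem.

\begin{lemma}\label{connected}
If $D(v)$ is strongly connected, then $G(xv)>G(v)$ for every nonconstant positive $x$.
\end{lemma}

\begin{proof}
Some arc $(i,j)$ leaves the set of vertices at which $x$ is smallest. Then $x_j>x_i$, and (\ref{sign}) gives $G(xv)\ge e_{ij}(xv)>e_{ij}(v)=G(v)$.
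\end{proof}

\begin{lemma}\label{disconnected}
If $D(v)$ is not strongly connected, then $G(xv)\le G(v)$ for some nonconstant positive $x$.
\end{lemma}

\begin{proof}
Choose a nonempty proper set $S$ of vertices that no arc leaves. Put $x=1$ on $S$ and $x=1+\varepsilon$ elsewhere. By (\ref{sign}), the only errors that grow are the $e_{ij}$ with $i\in S$ and $j\notin S$. These pairs are not arcs, so their errors are below $G(v)$, and they stay below it for small $\varepsilon>0$.
\end{proof}

The condition in \cite{AF} is that the directed cycles of the digraph together form a connected subgraph containing every vertex. This is the same as strong connectivity. Indeed, the ends of an arc on a cycle can reach each other, and in a strongly connected digraph every arc lies on a cycle. So the next statement is the main theorem of \cite{AF}.

\begin{theorem}\label{main}
The problem (\ref{problem}) has exactly one optimal solution if and only if $D(v,z)$ is strongly connected for some feasible $v$ and $z=G(v)$. Then $v$ is that solution and $z$ is the optimal value.
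\end{theorem}

\begin{proof}
By Lemma \ref{connected}, such a $v$ is strictly better than every other feasible vector. By Lemma \ref{disconnected}, a vector that is strictly better than every other feasible vector has a strongly connected digraph.
\end{proof}

We turn to the rest of the description of the optimal set \cite[Corollary 4.4, Lemma 4.5, Corollaries 4.7 and 4.8]{AF}. By a \emph{component} we mean a strongly connected component, possibly a single vertex.

\begin{proposition}\label{structure}
A feasible vector $v$ is optimal if and only if $D(v)$ contains a directed cycle. In that case the optimal solutions form a convex polytope of dimension $c-1$, where $c$ is the number of components of $D(v)$.
\end{proposition}

\begin{proof}
Let $z=G(v)$, and let $F$ consist of the feasible vectors $xv$ with $x$ constant on each component. It is an open subset of an affine space of dimension $c-1$. The errors inside the components are constant on $F$.

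If $xv$ is feasible and $G(xv)\le z$, then (\ref{sign}) gives $x_j\le x_i$ for every arc $(i,j)$, so $xv\in F$. An arc on a cycle therefore keeps its error $z$. Hence $v$ is optimal if there is a cycle, and all the optimal solutions then lie in $F$.

Now let $r_i$ be the number of vertices reachable from $i$, including $i$. This number is constant on components and drops along every arc joining different components. Put $x_i=1+\varepsilon(r_i-r_1)$. For small $\varepsilon>0$ the vector $u=xv$ lies in $F$ and satisfies
\begin{equation}\label{slack}
e_{ij}(u)<z\qquad\text{for all $i,j$ in different components.}
\end{equation}
This follows from (\ref{sign}) if $(i,j)$ is an arc, and from continuity otherwise. If there is no cycle, the components are single vertices, so $G(u)<z$ and $v$ is not optimal. If there is a cycle, then (\ref{slack}) persists in a neighbourhood of $u$ in $F$, which therefore consists of optimal solutions. So the dimension is $c-1$.

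Finally, the optimal set is a polytope, since it is defined by the normalization and the linear system (\ref{system}), and these confine the $i$th weight, $i\ne1$, to the positive interval $[L_{i1}(z),1/L_{1i}(z)]$.
\end{proof}

\begin{corollary}\label{bound}
If $n\ge3$ and $v$ is optimal, then $c\le n-2$, so the optimal set has dimension at most $n-3$. For $n\le3$ the optimum is unique.
\end{corollary}

\begin{proof}
If $G(v)=0$, as is always the case at an optimum for $n=2$, then all the errors vanish and $c=1$. Otherwise every arc $(i,j)$ has $v_i/v_j<a_{ij}$, so by (\ref{recip}) its reverse is not an arc. The cycle given by Proposition \ref{structure} then has at least three vertices.
\end{proof}

\section{Deriving the Pareto-optimal priorities}\label{sec_method}

When the optimum is not unique, the method of \cite{AF} freezes the ratios inside each component and minimizes the largest remaining deviation. To describe it, let $\Pi$ be a partition of $\{1,\dots,n\}$ into at least two blocks, and put
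\[
G_\Pi(v)=\max\{e_{pq}(v): p,q\text{ lie in different blocks}\}.
\]
By (\ref{pair}), this is also the largest deviation between different blocks. Let $D_\Pi(v)$ be the digraph on the blocks that has an arc $(I,J)$, $I\ne J$, whenever $e_{pq}(v)=G_\Pi(v)$ for some $p\in I$, $q\in J$.

\begin{algorithm}[ht]
\caption{The contraction method of Anholcer and F\"ul\"op}\label{alg}
\begin{enumerate}
\item[Step 1:] Let $\Pi$ be the partition into single vertices, and let $v$ be any positive vector.
\item[Step 2:] Replace $v$ by any minimizer of $G_\Pi$ among the vectors $xv$ with $x$ positive and constant on each block.
\item[Step 3:] Merge the blocks within each component of $D_\Pi(v)$. If one block remains, STOP and return $v/v_1$. Otherwise go to Step 2 with the new partition.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} is Algorithm 4 of \cite{AF} in the present notation. There, the constraint from $I$ to $J$ in the reduced network is the logarithmic form of the strongest of the constraints $v_p\ge L_{pq}(z)v_q$ with $p\in I$, $q\in J$. It holds when all the corresponding errors are at most $z$, and it is binding when the largest of them equals $z$. As in the analysis in \cite{AF}, the subproblems are taken to be solved exactly. An \emph{iteration} consists of Steps 2 and 3.

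\begin{proposition}\label{stops}
The minimum in Step 2 is always attained, and Algorithm \ref{alg} terminates. For $n\ge3$ it performs at most $n-2$ iterations.
\end{proposition}

\begin{proof}
We may fix $x=1$ on the block of the vertex $1$ and require $G_\Pi(xv)\le z$, where $z=G_\Pi(v)$. For $p$ outside that block, $x_pv_p/v_1$ then lies in $[L_{p1}(z),1/L_{1p}(z)]$. So Step 2 minimizes a continuous function over a nonempty compact set.

At a minimizer $v$, the digraph $D_\Pi(v)$ has a cycle. Otherwise we could multiply each block $I$ by $1+\varepsilon r_I$, where $r_I$ counts the blocks reachable from $I$, and lower $G_\Pi$ exactly as in (\ref{slack}). Hence each iteration reduces the number of blocks. For $n\ge3$ the first one leaves at most $n-2$ blocks, by Corollary \ref{bound}, so at most $n-3$ iterations follow it.
\end{proof}

The properties of the output all come from the following inequality.

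\begin{lemma}\label{compare}
Let $v$ be an output of Algorithm \ref{alg}, let $u=xv$ with $x$ positive and nonconstant, and let $\Delta=\{(p,q):x_p\ne x_q\}$ be the set of pairs on which the ratios of $u$ and $v$ differ. Then
\begin{equation}\label{key}
\max_{(p,q)\in\Delta}\delta_{pq}(u)>\max_{(p,q)\in\Delta}\delta_{pq}(v).
\end{equation}
\end{lemma}

\begin{proof}
The set $\Delta$ is symmetric, so by (\ref{pair}) we may replace $\delta$ by $e$ on both sides. Let $v^k$ be the minimizer and $z_k$ the minimum found in the iteration $k$. We have $z_{k+1}\le z_k$, because $v^k$ is admissible in the next iteration, where the maximum runs over fewer pairs. If the blocks of $p$ and $q$ are merged in the iteration $m$, then the ratio of these two weights never changes again, so
\begin{equation}\label{frozen}
e_{pq}(v)=e_{pq}(v^m)\le z_m.
\end{equation}

Let $k$ be the first iteration that puts some pair from $\Delta$ into one block. By (\ref{frozen}), $e_{pq}(v)\le z_k$ for all $(p,q)\in\Delta$. The vector $x$ is constant on each block of the partition $\Pi$ with which this iteration starts, but it is nonconstant on some component of $D_\Pi(v^k)$. As in Lemma \ref{connected}, that component has an arc $(I,J)$ along which $x$ increases. Choose $p\in I$ and $q\in J$ with $e_{pq}(v^k)=z_k$. Then $(p,q)\in\Delta$, and (\ref{sign}) and (\ref{frozen}) give $e_{pq}(u)>e_{pq}(v)=z_k$.
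\end{proof}

We obtain \cite[Theorem 5.1]{AF}, together with the uniqueness of the output.

\begin{theorem}\label{pareto}
The output of Algorithm \ref{alg} is Pareto-optimal, solves (\ref{problem}), and does not depend on the choices made in Steps 1 and 2.
\end{theorem}

\begin{proof}
Let $v$ be an output and $u$ any other feasible vector. A pair attaining the left side of (\ref{key}) has a larger deviation at $u$ than at $v$, so $v$ is Pareto-optimal. The deviations outside $\Delta$ are the same for both vectors, so (\ref{key}) also gives $G(u)\ge G(v)$. If $u$ were an output too, then (\ref{key}) would hold in both directions, which is impossible.
\end{proof}

The inequality (\ref{key}) also identifies the output without reference to the algorithm. It is the only feasible vector whose list of deviations, sorted in decreasing order, is lexicographically smallest, since the common entries outside $\Delta$ do not affect this comparison.

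As an illustration, take the matrix from \cite[Section 4]{AF},
\[
A=\begin{bmatrix}
1&3&2/7&11/10\\
1/3&1&1/7&9/10\\
7/2&7&1&5\\
10/11&10/9&1/5&1
\end{bmatrix},
\]
and $v=(1,2/5,3,s)$ with $5/8\le s\le29/45$. Here $e_{12}=e_{23}=e_{31}=1/2$. The two largest errors involving the vertex $4$ are $e_{41}=1/s-11/10$ and $e_{24}=5s/2-10/9$. Neither exceeds $1/2$, and they do not equal $1/2$ simultaneously. So $D(v)$ has the components $\{1,2,3\}$ and $\{4\}$, and the optimal set is a segment. The second iteration makes $e_{41}$ and $e_{24}$ equal, which gives $s=(1+\sqrt{81001})/450\approx0.6347$.

\section{Conclusion}

The uniqueness theorem of Anholcer and F\"ul\"op follows from the rule (\ref{sign}), applied to one arc in one direction and to one cut in the other. The proof needs no existence theorem, no optimality criterion and no dimension count, and it treats consistent and inconsistent matrices alike. Applied to blocks, the argument with one arc also gives the Pareto-optimality and the uniqueness of the output of their algorithm.

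Lemmas \ref{connected} and \ref{disconnected} use only continuity and strict monotonicity. They therefore hold for any objective $\max_{i\ne j}f_{ij}(v_i/v_j)$ with continuous, strictly decreasing $f_{ij}$, if the arcs are taken to be the pairs attaining the maximum.

\begin{thebibliography}{99}

\bibitem{AF} M.~Anholcer, J.~F\"ul\"op, Deriving priorities from inconsistent PCM using the network algorithms, arXiv:1510.04315 (2015).

\bibitem{BMS} B.~Benek Gursoy, O.~Mason, S.~Sergeev, The analytic hierarchy process, max algebra and multi-objective optimisation, \emph{Linear Algebra Appl.} 438 (2013), 2911--2928; arXiv:1207.6572.

\bibitem{BCC} R.~Blanquero, E.~Carrizosa, E.~Conde, Inferring efficient weights from pairwise comparison matrices, \emph{Math. Methods Oper. Res.} 64 (2006), 271--284.

\bibitem{BF} S.~Boz\'oki, J.~F\"ul\"op, Efficient weight vectors from pairwise comparison matrices, \emph{European J. Oper. Res.} 264 (2018), 419--427; arXiv:1602.03311.

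\bibitem{CW} E.~U.~Choo, W.~C.~Wedley, A common framework for deriving preference values from pairwise comparison matrices, \emph{Comput. Oper. Res.} 31 (2004), 893--908.

\bibitem{ED} L.~Elsner, P.~van den Driessche, Max-algebra and pairwise comparison matrices, II, \emph{Linear Algebra Appl.} 432 (2010), 927--935.

\bibitem{FJ} S.~Furtado, C.~R.~Johnson, Efficiency of any weighted geometric mean of the columns of a reciprocal matrix, \emph{Linear Algebra Appl.} 680 (2024), 83--92.

\bibitem{Ric} J.~R.~Rice, Tchebycheff approximation in a compact metric space, \emph{Bull. Amer. Math. Soc.} 68 (1962), 405--410.

\bibitem{Saa} T.~L.~Saaty, \emph{The Analytic Hierarchy Process}, McGraw-Hill, New York, 1980.

\bibitem{SS} H.~Schneider, M.~H.~Schneider, Max-balancing weighted directed graphs and matrix scaling, \emph{Math. Oper. Res.} 16 (1991), 208--222.

\bibitem{SSB} S.~Sergeev, H.~Schneider, P.~Butkovi\v{c}, On visualization scaling, subeigenvectors and Kleene stars in max algebra, \emph{Linear Algebra Appl.} 431 (2009), 2395--2406; arXiv:0808.1992.

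\bibitem{ShS} S.~Sheffield, C.~K.~Smart, Vector-valued optimal Lipschitz extensions, \emph{Comm. Pure Appl. Math.} 65 (2012), 128--154; arXiv:1006.1741.

\end{thebibliography}

\end{document}
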